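# A SHORT PROOF OF THE ORACLE INEQUALITIES FOR A LINEAR INTERACTING PARTICLE SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We look at $N$ diffusing particles which interact through their empirical mean and whose linear drift involves two unknown functions of time. Comte and Genon-Catalot (2022) estimated these functions by penalized projection and proved an oracle inequality for each of them. We give a short, self-contained proof of their theorem. In a suitable basis, the noise coefficients are independent standard Gaussian variables, up to remainders whose total second moment is bounded. This removes the need for chaining, exponential martingale inequalities and matrix perturbation bounds. The proof covers every penalty constant larger than 1, uses eight moments of the initial law, and requires no growth condition on the bases.

**Keywords and phrases:** Interacting particle systems, model selection, oracle inequality, projection estimators, Itô isometry.

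## 1. Introduction

Inference for large systems of interacting diffusions goes back to Kasonga (1990), who treated a linear drift with constant coefficients by maximum likelihood. Bishwal (2011) let the coefficients depend on time, and Della Maestra and Hoffmann (2022) built adaptive kernel estimators for general McKean–Vlasov drifts. The time-dependent linear model can be written

$$
dX_i(t)=\{\alpha(t)X(t)+\gamma(t)[X_i(t)-X(t)]\}\,dt+dW_i(t),\qquad X_i(0)=X_0^i,\quad i=1,\dots,N. \tag{1}
$$

The $W_i$ are independent Brownian motions, independent of the initial values, and $\beta=\alpha-\gamma$ is the strength of the interaction. The empirical mean and variance are

$$
X(t)=\frac1N\sum_{i=1}^N X_i(t),\qquad V(t)=\frac1N\sum_{i=1}^N[X_i(t)-X(t)]^2 .
$$

The paths are observed on a fixed interval $[0,T]$, and $N\ge2$.

Comte and Genon-Catalot (2022), cited below as [CGC], estimate $\alpha$ and $\gamma$ by least squares on nested spaces and choose the dimension by penalization. Their main result, Theorem 1, bounds the risks by the best bias-variance trade-off. Its proof, the only one we know of, has four ingredients:

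- the Bernstein inequality for martingales, followed by the chaining argument of Baraud *et al.* (2001) (their Lemma 6);
- deviation bounds of order $N^{-8}$ for $X$ and $V$, obtained from the Rosenthal, Bernstein and Gronwall inequalities (their Lemma 1 and Propositions 3 and 4);
- a perturbation bound for inverse Gram matrices, taken from Comte and Genon-Catalot (2020) (their Lemmas 2 and 7);
- a Burkholder–Davis–Gundy bound on the noise vector (their Lemma 3).

Comte and Marie (2022, 2025) obtain results of the same kind in other diffusion models, again for a large enough penalty constant. The general martingale oracle inequalities of Aubert *et al.* (2024) are in discrete time and carry extra logarithmic factors.

Our proof uses none of these four ingredients. The noise has the form $N^{-1/2}\int hZ\,dB$, where $B$ is a Brownian motion and $Z$, equal to $X$ or $\sqrt V$, is at distance of order $N^{-1/2}$ from a deterministic function $z$. Replacing $Z$ by $z$ gives exactly Gaussian white noise. By the Itô isometry, the replacement costs $O(1/N)$ in mean square for each normalized coefficient. There are at most $N$ coefficients, so the cost is $O(1)$ for all the models at once. What remains is a chi-square computation.

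Several parts of the argument are not new. The estimators, the identities (3), Proposition 2 and the use of an event on which $Z$ and $z$ are comparable come from [CGC], and we prove again what we use. The comparison of penalized contrasts and the summation of chi-square tails are classical in Gaussian model selection (Birgé and Massart, 2001). Replacing a process by its deterministic limit inside a stochastic integral is a usual step in small-noise asymptotics (Kutoyants, 1994). Konev and Pergamenshchikov (2009) derive oracle inequalities in semimartingale regression from moment conditions on the noise coefficients. Our contribution is to observe that this replacement is accurate enough for the whole collection of models, including on the exceptional event.

Section 2 gives the assumptions and the one estimate on the particles that we need. Section 3 describes the projection estimators and Section 4 states the theorem. Section 5 covers independent particles, Section 6 offers a few comments, and the remaining proofs are in Section 7.

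## 2. Assumptions and preliminary properties

We work under the following conditions.

**[H1]** The $X_0^i$ are i.i.d., with mean $\mu_0\neq0$, variance $\sigma_0^2>0$ and a finite moment of order 8.

**[H2]** The functions $\alpha$ and $\gamma$ are continuous on $[0,T]$.

Both are implied by the assumptions of the same names in [CGC]. With $A(t)=\int_0^t\alpha(s)ds$ and $\Gamma(t)=\int_0^t\gamma(s)ds$, set

$$
x(t)=\mu_0e^{A(t)},\quad v(t)=e^{2\Gamma(t)}\Big(\sigma_0^2+\int_0^te^{-2\Gamma(s)}ds\Big),\quad \lambda(t)=\frac1{\mu_0^2}\Big(\sigma_0^2+\int_0^te^{-2A(s)}ds\Big),
$$

and $\lambda_T^\star=\sup_{t\le T}\lambda(t)$. For a weight $w$, random or not, write $\langle h,h'\rangle_w=\int_0^Thh'w^2\,dt$ and let $\|h\|_w^2=\langle h,h\rangle_w$.

The two estimation problems are handled together through the following notation.

| | $f$ | $D_i$ | $Z$ | $z$ |
|---|---|---|---|---|
| Case 1 | $\alpha$ | $X$ | $X$ | $x$ |
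| Case 2 | $\gamma$ | $X_i-X$ | $\sqrt V$ | $\sqrt v$ |

In both cases $z$ is deterministic, continuous and nowhere zero. Since $\sum_i(X_i-X)=0$, equation (1) gives

$$
\frac1N\sum_{i=1}^ND_i^2=Z^2,\qquad \frac1N\sum_{i=1}^ND_i\,dX_i=fZ^2\,dt+\frac1N\sum_{i=1}^ND_i\,dW_i . \tag{2}
$$

**Proposition 1.** *Under* [H1]–[H2],

$$
\mathbb EX^2(t)=\Big(1+\frac{\lambda(t)}N\Big)x^2(t),\qquad \mathbb EV(t)=\Big(1-\frac1N\Big)v(t). \tag{3}
$$

*Moreover, there is a constant $K$, not depending on $N$, such that in both cases*

$$
\delta:=\sup_{t\le T}\Big|\frac{Z(t)}{z(t)}-1\Big|\qquad\text{satisfies}\qquad \mathbb E\delta^4\le \frac{K^2}{N^2}. \tag{4}
$$

## 3. Estimation of $(\alpha(t),\gamma(t))$

### 3.1. The contrast

For $h$ continuous on $[0,T]$, let

$$
U_N(h)=\|h\|_Z^2-\frac2N\sum_{i=1}^N\int_0^ThD_i\,dX_i .
$$

This is the contrast $U_{N,1}$ of [CGC] in Case 1, and their $U_{N,2}$ in Case 2.

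**Proposition 2.** *In each case there is a Brownian motion $B$, in the filtration of the system, such that*

$$
U_N(h)=\|h-f\|_Z^2-\|f\|_Z^2-2\nu(h),\qquad \nu(h)=\frac1{\sqrt N}\int_0^ThZ\,dB. \tag{5}
$$

**Proof of Proposition 2.** Put $u_i=D_i/(\sqrt NZ)$ where $Z\ne0$, and $u_i=1/\sqrt N$ where $Z=0$. By the first identity in (2), $\sum_iu_i^2=1$ and $D_i=\sqrt NZu_i$ everywhere. The continuous martingale $B=\sum_i\int_0^\cdot u_i\,dW_i$ has bracket $t$, so it is a Brownian motion by Lévy's theorem. The second identity in (2) becomes $N^{-1}\sum_iD_i\,dX_i=fZ^2dt+N^{-1/2}Z\,dB$, which gives (5). □

### 3.2. Projection estimators

Let $(\varphi_j)_{j\ge0}$ be an orthonormal basis of $\mathbb L^2([0,T])$ made of continuous functions. It may differ between the two cases. Define

$$
S_m=\mathrm{span}(\varphi_0,\dots,\varphi_{m-1}),\qquad L(S_m)=\sup_{t\le T}\sum_{j<m}\varphi_j^2(t),
$$

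$$
\widehat\Psi_m=(\langle\varphi_j,\varphi_k\rangle_Z)_{0\le j,k<m},\qquad \Psi_m=(\langle\varphi_j,\varphi_k\rangle_z)_{0\le j,k<m}.
$$

On $S_N$, stochastic integrals are defined by linearity from those of the $\varphi_j$. Thus (5) holds almost surely for all $h\in S_N$ simultaneously. When $\widehat\Psi_m$ is invertible, $U_N$ has a unique minimizer $\widehat f_m$ on $S_m$.

For a nonnegative symmetric matrix $\Psi$, $\|\Psi^{-1}\|_{\rm op}$ is the inverse of the smallest eigenvalue of $\Psi$, and equals $+\infty$ if $\Psi$ is singular.

## 4. Adaptive estimators

Fix $\mathfrak c>0$. The deterministic and empirical collections of dimensions are

$$
\mathcal M_N=\Big\{1\le m\le N:\ L(S_m)\|\Psi_m^{-1}\|_{\rm op}\le\frac{\mathfrak cN}{2\log N}\Big\},
$$

$$
\widehat{\mathcal M}_N=\Big\{1\le m\le N:\ L(S_m)\|\widehat\Psi_m^{-1}\|_{\rm op}\le\frac{\mathfrak cN}{\log N}\Big\}.
$$

For a penalty constant $\kappa$, the adaptive estimator is

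$$
\widehat f=\widehat f_{\widehat m},\qquad \widehat m\in\arg\min_{m\in\widehat{\mathcal M}_N}\Big\{U_N(\widehat f_m)+\kappa\frac mN\Big\}. \tag{6}
$$

Ties are broken in any measurable way, and $\widehat f=0$ if $\widehat{\mathcal M}_N$ is empty.

To state the theorem in the notation of [CGC], we write $(S_m,\mathcal M_N,\kappa,\widehat f)$ as $(S_m,\mathcal M_{N,1},\kappa_1,\widehat\alpha_{\widehat m})$ in Case 1 and as $(\Sigma_p,\mathcal M_{N,2},\kappa_2,\gamma^\star_{p^\star})$ in Case 2.

**Theorem 1.** *Assume* [H1]–[H2] *and fix any $\kappa_0>1$. For all $N\ge2$ and all $\kappa_1,\kappa_2\ge\kappa_0$,*

$$
\mathbb E\|\widehat\alpha_{\widehat m}-\alpha\|_X^2\le C\inf_{m\in\mathcal M_{N,1}}\Big(\Big(1+\frac{\lambda_T^\star}N\Big)\inf_{h\in S_m}\|h-\alpha\|_x^2+\kappa_1\frac mN\Big)+\frac cN,
$$

$$
\mathbb E\|\gamma^\star_{p^\star}-\gamma\|_{\sqrt V}^2\le C\inf_{p\in\mathcal M_{N,2}}\Big(\Big(1-\frac1N\Big)\inf_{h\in\Sigma_p}\|h-\gamma\|_{\sqrt v}^2+\kappa_2\frac pN\Big)+\frac cN.
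$$

*The constant $C$ depends only on $\kappa_0$, and one may take $C=4$ for $\kappa_0=32$. The constant $c$ depends only on $\kappa_0,\mathfrak c,T,\alpha,\gamma$ and the law of $X_0^1$.*

This contains Theorem 1 of [CGC], which asserts the same inequalities for an unspecified numerical $\kappa_0$. That theorem also assumes moments of all orders and that $L(S_m)$ and $L(\Sigma_p)$ grow at most linearly. The penalty constants 2 and 4, chosen by simulation in [CGC], lie in the range covered here.

## 5. The case $\beta(t)\equiv0$

When $\alpha=\gamma$, the particles are independent and [CGC] propose a third estimator. With $Y=X^2+V$ and $y=x^2+v$, it is the estimator (6) for

$$
f=\alpha,\qquad D_i=X_i,\qquad Z=\sqrt Y,\qquad z=\sqrt y .
$$

The next result is their Theorem 2, read with the squared norm on the left. It is stated there without proof.

**Theorem 2.** *Assume* [H1]–[H2] *and $\alpha=\gamma$. For $\kappa\ge\kappa_0>1$, with $C$ and $c$ as in Theorem 1,*

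$$
\mathbb E\|\widehat f-\alpha\|_{\sqrt Y}^2\le C\inf_{m\in\mathcal M_N}\Big(\inf_{h\in S_m}\|h-\alpha\|_{\sqrt y}^2+\kappa\frac mN\Big)+\frac cN .
$$

## 6. Concluding remarks

The particle system enters the proof only through the second moments (3), the bound (4) and the decomposition (5). The argument does rely on the unknown function depending on time alone, since this makes the Gaussian part of the noise a Wiener integral. It does not apply as it stands to a drift depending on the state.

The condition $\kappa>1$ matches the minimal penalty for nested Gaussian models (Birgé and Massart, 2007). We do not prove that it is necessary in model (1).

## 7. Proofs

Besides elementary Itô calculus, we use two textbook facts. The first is Doob's inequality $\mathbb E\sup_{t\le T}M(t)^4\le(4/3)^4\,\mathbb EM(T)^4$ for a continuous martingale $M$ (Revuz and Yor, 1999, Chapter II). The second is $\mathbb Ee^{\tau\chi}=(1-2\tau)^{-k/2}$ for $\tau<1/2$, when $\chi$ is chi-square with $k$ degrees of freedom. The symbol $\lesssim$ hides constants with the same dependence as $c$ in Theorem 1.

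### 7.1. Proof of Proposition 1

Let $F(t)=\int_0^tf(s)ds$ and

$$
M_i(t)=X_0^i-\mu_0+\int_0^te^{-F}dW_i,\qquad \rho(t)=\mathbb EM_i^2(t)=\sigma_0^2+\int_0^te^{-2F}ds,\qquad \Delta_i=M_i^2-\rho .
$$

Each of the families $(M_i)$ and $(\Delta_i)$ consists of i.i.d. centred continuous martingales, which have finite fourth moments by [H1]. Denote their averages over $i$ by $\overline M$ and $\overline\Delta$. Doob's inequality and the expansion of the fourth power of a centred i.i.d. sum give

$$
\mathbb E\sup_{t\le T}\overline M(t)^4\le\Big(\frac43\Big)^4\,\frac{3\,\mathbb EM_1(T)^4}{N^2},\qquad
\mathbb E\sup_{t\le T}\overline \Delta(t)^4\le\Big(\frac43\Big)^4\,\frac{3\,\mathbb E\Delta_1(T)^4}{N^2}. \tag{7}
$$

Write $\overline W=N^{-1}\sum_iW_i$.

*Case 1.* By (1), $dX=\alpha X\,dt+d\overline W$, so $X/x=1+\overline M/\mu_0$. Since $\mathbb E\overline M=0$ and $\mathbb E\overline M^2=\rho/N=\mu_0^2\lambda/N$, the first identity in (3) holds. The bound (4) follows from (7).

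*Case 2.* By (1), $d(X_i-X)=\gamma(X_i-X)dt+dW_i-d\overline W$, so $X_i-X=e^F(M_i-\overline M)$. As $v=e^{2F}\rho$,

$$
\frac Vv=\Big(1+\frac{\overline\Delta}\rho\Big)-\frac{\overline M^2}\rho .
$$

Taking expectations gives the second identity in (3). For $a,b\ge0$ we have $|\sqrt a-1|\le|\sqrt a-\sqrt b|+|\sqrt b-1|\le|a-b|^{1/2}+|b-1|$. With $a=V/v$, $b=1+\overline\Delta/\rho$ and $\rho\ge\sigma_0^2$, this yields

$$
\Big|\sqrt{V/v}-1\Big|\le\frac{|\overline M|}{\sigma_0}+\frac{|\overline\Delta|}{\sigma_0^2},
$$

and (4) again follows from (7). □

### 7.2. Proof of Theorem 1

We treat both cases at once. Let

$$
\theta=\min(2,\kappa_0^{1/5})\in(1,2],\qquad \mathcal O=\{z^2\le\theta Z^2\text{ on }[0,T]\},\qquad a=\|\widehat f-f\|_Z .
$$

For the statement of [CGC] alone, one can read $\theta=2$ throughout.

**Step 1. The noise is Gaussian up to a small remainder.** Apply the Gram–Schmidt procedure to $\varphi_0,\dots,\varphi_{N-1}$ for the deterministic scalar product $\langle\cdot,\cdot\rangle_z$. This gives $e_1,\dots,e_N$ such that $e_1,\dots,e_k$ is an orthonormal basis of $S_k$ for each $k\le N$. Write

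$$
\xi_j:=\sqrt N\,\nu(e_j)=g_j+r_j,\qquad g_j=\int_0^Te_jz\,dB,\qquad r_j=\int_0^Te_j(Z-z)\,dB .
$$

The functions $e_jz$ are deterministic and orthonormal in $\mathbb L^2([0,T])$, so the $g_j$ are i.i.d. $\mathcal N(0,1)$. By the Itô isometry and (4),

$$
\mathbb Er_j^2=\mathbb E\int_0^Te_j^2z^2\Big(\frac Zz-1\Big)^2dt\le\mathbb E\delta^2\le\frac KN. \tag{8}
$$

No independence between the $g_j$ and the $r_j$ will be needed. With $Q_k=\sum_{j\le k}\xi_j^2$, the Cauchy–Schwarz inequality gives

$$
\nu(h)^2\le\frac{Q_k}N\|h\|_z^2\qquad\text{for all }h\in S_k . \tag{9}
$$

Let $\chi_k=\sum_{j\le k}g_j^2$. From $\xi_j^2\le\theta g_j^2+\frac\theta{\theta-1}r_j^2$ we get, for all $k\le N$,

$$
Q_k\le\theta^2k+R,\qquad\text{where}\quad R=\theta\sum_{l=1}^N(\chi_l-\theta l)_++\frac\theta{\theta-1}\sum_{j=1}^Nr_j^2 . \tag{10}
$$

Take $\tau=(\theta-1)/(2\theta)$. The inequality $u_+\le e^{\tau u}/\tau$ gives $\mathbb E(\chi_l-\theta l)_+\le\tau^{-1}(\theta e^{1-\theta})^{l/2}$, which is summable in $l$ because $\theta e^{1-\theta}<1$. By (8), $\sum_{j\le N}\mathbb Er_j^2\le K$. Hence $\mathbb ER\lesssim1$.

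**Step 2. The loss on $\mathcal O$.** If $\mathcal M_N$ is empty there is nothing to prove, so fix $m\in\mathcal M_N$ and $h\in S_m$. On $\mathcal O$ we have $\|\cdot\|_z^2\le\theta\|\cdot\|_Z^2$. As $\theta\le2$, the smallest eigenvalue of $\widehat\Psi_m$ is at least half that of $\Psi_m$, and so $m\in\widehat{\mathcal M}_N$.

Put $b=\|h-f\|_Z$ and $q=(\theta Q_{m\vee\widehat m}/N)^{1/2}$. Since $\widehat f-h\in S_{m\vee\widehat m}$, (9) gives $\nu(\widehat f-h)\le q\|\widehat f-h\|_Z\le q(a+b)$. By (6), $U_N(\widehat f)+\kappa\widehat m/N\le U_N(h)+\kappa m/N$. In view of (5), this implies

$$
a^2+\kappa\frac{\widehat m}N\le b^2+\kappa\frac mN+2q(a+b).
$$

Now use $2qa\le a^2/\theta+\theta q^2$ and $2qb\le b^2/(\theta^2-\theta)+(\theta^2-\theta)q^2$. By (10) and $\theta^5\le\kappa$, the terms in $q^2$ add up to

$$
\theta^2q^2=\frac{\theta^3Q_{m\vee\widehat m}}N\le\frac{\kappa(m+\widehat m)+\theta^3R}N .
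$$

The terms in $\widehat m$ cancel, leaving

$$
\Big(1-\frac1\theta\Big)a^2\le\Big(1+\frac1{\theta^2-\theta}\Big)b^2+2\kappa\frac mN+\frac{\theta^3R}N\qquad\text{on }\mathcal O .
$$

Set $C=\frac\theta{\theta-1}\max\big(2,1+\frac1{\theta^2-\theta}\big)$, which equals 4 when $\theta=2$. Then

$$
\mathbb E(a^2\mathbf 1_{\mathcal O})\le C\Big(\mathbb E\|h-f\|_Z^2+\kappa\frac mN\Big)+\frac{\theta^4}{\theta-1}\,\frac{\mathbb ER}N. \tag{11}
$$

**Step 3. The loss outside $\mathcal O$.** Let $k\in\widehat{\mathcal M}_N$ and $\phi=\sum_{j<k}u_j\varphi_j\in S_k$, with coefficient vector $u$. Integrating $\sum_{j<k}\varphi_j^2$ over $[0,T]$ shows that $L(S_k)\ge k/T$. With $c_0=\mathfrak cT\|z\|_\infty^2$, the definition of $\widehat{\mathcal M}_N$ therefore gives

$$
\|\phi\|_z^2\le\|z\|_\infty^2|u|^2\le\|z\|_\infty^2\|\widehat\Psi_k^{-1}\|_{\rm op}\|\phi\|_Z^2\le\frac{c_0N}{k\log N}\|\phi\|_Z^2. \tag{12}
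$$

Combining (9) and (12) with $Q_k/k\le\sum_{j\le N}\xi_j^2/j$, we obtain

$$
\nu(\phi)^2\le H\|\phi\|_Z^2,\qquad\text{where}\quad H=\frac{c_0}{\log N}\sum_{j=1}^N\frac{\xi_j^2}j .
$$

This holds for $\phi=\widehat f$, trivially so when $\widehat{\mathcal M}_N$ is empty. Since $U_N(\widehat f)\le U_N(0)=0$, (5) gives

$$
a^2-\|f\|_Z^2\le2\nu(\widehat f)\le2\sqrt H\,(a+\|f\|_Z).
$$

Thus $a\le\|f\|_Z+2\sqrt H$, and $a^2\le2\|f\|_Z^2+8H$.

On $\mathcal O^c$ we have $\delta\ge1-\theta^{-1/2}$, so $\mathbb P(\mathcal O^c)\lesssim N^{-2}$ by (4) and Markov's inequality. Using $\|f\|_Z\le(1+\delta)\|f\|_z$ in the first line below, and the Cauchy–Schwarz inequality, $\mathbb Eg_j^4=3$ and (8) in the second, we find

$$
\mathbb E(\|f\|_Z^2\mathbf 1_{\mathcal O^c})\le2\|f\|_z^2\big(\mathbb P(\mathcal O^c)+\mathbb E\delta^2\big)\lesssim\frac1N,
$$

$$
\mathbb E(\xi_j^2\mathbf 1_{\mathcal O^c})\le2\sqrt{3\,\mathbb P(\mathcal O^c)}+\frac{2K}N\lesssim\frac1N .
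$$

As $\sum_{j\le N}1/j\le3\log N$ for $N\ge2$, the second line gives $\mathbb E(H\mathbf 1_{\mathcal O^c})\lesssim1/N$. Therefore

$$
\mathbb E(a^2\mathbf 1_{\mathcal O^c})\lesssim\frac1N. \tag{13}
$$

**Conclusion.** Add (11) and (13). By (3), $\mathbb E\|h-f\|_Z^2$ is at most $(1+\lambda_T^\star/N)\|h-\alpha\|_x^2$ in Case 1, and equals $(1-1/N)\|h-\gamma\|_{\sqrt v}^2$ in Case 2. Taking the infimum over $h\in S_m$ and $m\in\mathcal M_N$ proves both inequalities. □

**Remark 1.** [CGC] also use the Laguerre functions, which are orthonormal on $\mathbb R^+$ rather than on $[0,T]$. They are linearly independent on $[0,T]$ and satisfy $\int_0^T\phi^2dt\le|u|^2$ and $L(S_k)=2k$. So (12) holds with $c_0=\mathfrak c\|z\|_\infty^2/2$. Orthonormality of the $\varphi_j$ is used nowhere else, and Theorem 1 holds for this basis too.

### 7.3. Proof of Theorem 2

Here $dX_i=\alpha X_i\,dt+dW_i$ and $Y=N^{-1}\sum_iX_i^2$. So (2) holds, and with it Proposition 2. Let $\delta_1,\delta_2$ be the variables $\delta$ of Cases 1 and 2. The triangle inequality in $\mathbb R^2$ gives

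$$
|\sqrt Y-\sqrt y|\le\big((X-x)^2+(\sqrt V-\sqrt v)^2\big)^{1/2}\le(\delta_1\vee\delta_2)\sqrt y ,
$$

so (4) holds with $2K^2$ in place of $K^2$. Steps 1 to 3 then apply unchanged. Finally, $\alpha=\gamma$ implies $x^2\lambda=v$, so $\mathbb EY=y$ by (3), and $\mathbb E\|h-\alpha\|_{\sqrt Y}^2=\|h-\alpha\|_{\sqrt y}^2$. □

## References

[1] Aubert, J., Lehéricy, L. and Reynaud-Bouret, P. (2024). General oracle inequalities for a penalized log-likelihood criterion based on non-stationary data. *Preprint* arXiv:2405.10582.

[2] Baraud, Y., Comte, F. and Viennet, G. (2001). Model selection for (auto-)regression with dependent data. *ESAIM Probab. Stat.* **5**, 33-49.

[3] Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3**, 203-268.

[4] Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* **138**, 33-73.

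[5] Bishwal, J. P. N. (2011). Estimation in interacting diffusions: continuous and discrete sampling. *Appl. Math. (Irvine)* **2**, 1154-1158.

[6] Comte, F. and Genon-Catalot, V. (2020). Regression function estimation on non compact support as a partly inverse problem. *Ann. Inst. Statist. Math.* **72**, 1023-1054.

[7] Comte, F. and Genon-Catalot, V. (2022). Nonparametric adaptive estimation for interacting particle systems. Version of June 16, 2022. Cited as [CGC]; statement numbers refer to this version.

[8] Comte, F. and Marie, N. (2022). Nonparametric drift estimation from diffusions with correlated Brownian motions. *Preprint* arXiv:2210.13173.

[9] Comte, F. and Marie, N. (2025). Nonparametric estimation in SDE models involving an explanatory process. *Preprint* arXiv:2507.06098.

[10] Della Maestra, L. and Hoffmann, M. (2022). Nonparametric estimation for interacting particle systems: McKean-Vlasov models. *Probab. Theory Related Fields* **182**, 551-613.

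[11] Kasonga, R. A. (1990). Maximum likelihood theory for large interacting systems. *SIAM J. Appl. Math.* **50**, 865-875.

[12] Konev, V. and Pergamenshchikov, S. (2009). Non-parametric estimation in a semimartingale regression model. Part 1. Oracle inequalities. *Preprint* arXiv:0909.3151.

[13] Kutoyants, Yu. A. (1994). *Identification of Dynamical Systems with Small Noise.* Kluwer, Dordrecht.

[14] Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion.* Third edition. Springer, Berlin.
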